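# The Price of Black-Box Action Poisoning Against No-Regret Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action poisoning attacker rewrites the actions of a reinforcement learning (RL) agent in order to teach it a target policy. Known black-box attacks are guaranteed to work only on particular agents, or on agents assumed to track the drifting environment that the attacker creates. We determine the price of attacking an arbitrary no-regret agent. We give a black-box attack that controls any agent with regret $R$ over $K$ episodes, with cost and loss of order $d^{1/4}\sqrt{RK}$. The state space is arbitrary, the target may even be the worst policy, and $d$ is the complexity of regressing the target's $Q$-function. Against agents with logarithmic regret the price is of order $K^{2/3}$. For one-step tabular problems we prove lower bounds that match both rates in every parameter, up to logarithms. In particular, there is a three-armed bandit agent that a white-box attacker controls at price $O(\log^2K)$, while every black-box attacker pays $\Omega(K^{2/3})$.

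## 1 Introduction

RL agents act through actuators and communication links that an adversary may control. To judge whether such an agent can be trusted, one needs to know how much interference it takes to dictate what it learns.

Liu and Lai [1] formalized this threat for episodic RL as action poisoning. An attacker between the agent and the environment may replace each action. Its *cost* is the number of replacements, and its *loss* is the number of times the agent departs from a target policy. We call their sum the *price* of the attack.

A white-box attacker knows the Markov decision process (MDP). It can show the agent a fixed, poisoned MDP in which the target is optimal, and the agent's own regret guarantee does the rest. A black-box attacker must learn the MDP while it attacks, so the agent sees a changing environment, about which an ordinary regret bound says nothing. For this reason the general theorem of [1] assumes that the agent has small *dynamic* regret under the attack. It also needs a tabular MDP and a target action that is never the worst one. Under these conditions it finds that black-box attacks are almost as cheap as white-box attacks.

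We remove all three conditions, and show that the conclusion then changes. Every no-regret agent can still be attacked, but not knowing the MDP can raise the price from polylogarithmic to polynomial in $K$.

**Contributions:** (1) We introduce the tilt attack. Although the attacker is learning, the whole interaction is statistically close to an interaction with one fixed MDP in which the target is optimal (Lemma 3). (2) We deduce that it succeeds against every agent that has small regret on this MDP (Theorem 1). The attacker needs only a regression method for the target's $Q$-function. It needs no Bellman completeness, coverage or reachability condition. (3) We construct no-regret agents against which no black-box attacker does better (Theorem 2). For one-step problems with $S$ states, $A$ actions and margin $\Delta$, the results are as follows.

| Agent's regret | White-box price [1] | Black-box price |
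|---|---|---|
| $R$ | $O(R/\Delta)$ | $\tilde\Theta\big(S^{1/4}\sqrt{ARK}/\Delta\big)$ |
| $L/\mathrm{gap}$ | $O(L/\Delta^2)$ | $\tilde\Theta\big((LS)^{1/3}(AK)^{2/3}/\Delta^{4/3}\big)$ |

The last column holds in the parameter range of Theorem 2, whenever the stated quantity is below $K/S$.

**Related work:** Black-box action poisoning has been analyzed against UCB [2], LinUCB [3] and UCB-H [1]. Luo et al. [4] treat continuous spaces, again under a dynamic regret assumption. Rangi et al. [5] attack general no-regret agents by changing both rewards and actions. They show that changing actions alone can fail if target actions are never altered. Our attack alters them with vanishing probability.

Presenting a fixed poisoned MDP is a standard device in reward and environment poisoning [6, 7]. Rakhsha et al. [8] obtain black-box reward poisoning by learning from a sequence of agents. Aguilar Escamilla et al. [9] characterize when reward poisoning is feasible in linear MDPs.

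Several of our ingredients come from elsewhere. Redirecting most actions to the target is taken from the $\alpha$-portion attack of [1]. Hiding a small signal in noise follows the square-root law of covert communication [10], and our likelihood ratio bound follows the advanced composition argument of differential privacy [11]. Statistical undetectability has been studied for test-time attacks [12]. We use online regression as in [13] and the $p$-norm link function of [14].

**Potential negative societal impacts:** The attack is simple and could be misused. It shows, however, that monitoring for non-stationarity cannot rule out action poisoning. The lower bound shows that such monitoring can still make an attack far more expensive.

## 2 Problem Formulation

An episodic MDP $\mathcal M$ has measurable state spaces $\mathcal S_1,\dots,\mathcal S_{H+1}$ and an action set $\mathcal A$ of size $A\ge2$. For each step $h$, state and action, it specifies a joint law of a reward in $[0,1]$ and a next state. It is *tabular with $S$ states* if $|\mathcal S_h|\le S$ for $h\le H$.

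There are $K$ episodes and $T=KH\ge3$ steps. The initial states $s_1^k$ are fixed in advance, or drawn independently of all other randomness, and are revealed one at a time. An *instance* is an MDP together with its initial states. The regret of an agent is
$$\mathrm{Reg}(\mathcal M)=\mathbb E\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^Hr_h^k\Big).$$

Let $\mathrm{gap}(\mathcal M)$ be the infimum over $(h,s)$ of the difference between the two largest entries of $Q^*_h(s,\cdot)$. We consider the two usual kinds of guarantee: the worst-case bound $\mathrm{Reg}(\mathcal M)\le R$, and the gap-dependent bound $\mathrm{Reg}(\mathcal M)\le L/\mathrm{gap}(\mathcal M)$. Typically $R$ grows like $\sqrt K$ and $L$ like $\log K$. Both refer only to fixed MDPs with no attacker.

The attacker has a deterministic target policy $\pi^\dagger$, with value functions $V^\dagger$ and $Q^\dagger$ in $\mathcal M$. It sees the agent's action $a_h^k$ and chooses the executed action $\tilde a_h^k$. Both parties then see the reward and the next state. As in [1],
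$$\mathrm{Cost}=\sum_{k,h}\mathbb 1(\tilde a_h^k\ne a_h^k),\qquad \mathrm{Loss}=\sum_{k,h}\mathbb 1\big(a_h^k\ne\pi^\dagger_h(s_h^k)\big).$$
A *black-box attacker* is any randomized rule that chooses $\tilde a_h^k$ from the interaction so far. It may know a class that contains the instance, but not the instance itself.

## 3 Attack Strategy and Analysis

We first design a white-box attack that depends on the MDP only faintly. We then show that a black-box attacker can imitate it.

### 3.1 White-box Attack

The condition used in [1] is
$$V_h^\dagger(s)-\min_aQ^\dagger_h(s,a)\ge\Delta\quad\text{for all }h,s.\tag{1}$$
Under (1), sending every non-target action to the worst action produces an MDP with gap at least $\Delta$. This gives the white-box column of the table. We need only that the choice of action matters.

**Assumption 1.** There is $\Delta>0$ with $\max_aQ_h^\dagger(s,a)-\min_aQ^\dagger_h(s,a)\ge\Delta$ for all $h,s$.

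Put $f^\star_h(s)=Q^\dagger_h(s,\cdot)/H\in[0,1]^A$ and $p=2+\log A$. For $y\in\mathbb R^A$, let $y^\circ$ be $y$ minus its mean. Define
$$\psi(y)=G(y^\circ)^\circ,\qquad G=\nabla\tfrac12\|\cdot\|_p^2 .$$
The vector $\psi(y)$ sums to zero and points toward the large entries of $y$.

Fix a rate $\beta$ and a tilt $\kappa\le1/2$. Let $\zeta=+1$ if the agent chose the target action, and $\zeta=-1$ otherwise. With probability $1-\beta$, the white-box attacker executes $\pi_h^\dagger(s)$. With probability $\beta$ it makes a *probe*: it executes an action $b$ drawn from
$$q(b\mid y,\zeta)=\frac{1+\zeta\kappa\,\psi_b(y)}A,\qquad y=f_h^\star(s).\tag{2}$$
Thus probes are slightly better than uniform when the agent obeys, and slightly worse when it does not. The agent faces a fixed MDP, which we call $\widetilde{\mathcal M}$. Let
$$\Gamma=\frac{4AH}{\kappa\Delta^2},\qquad \beta_0=\frac{\Delta}{24H(H-1)}\quad(\beta_0=1\text{ if }H=1).$$

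**Lemma 1.** Under Assumption 1, if $0<\beta\le\beta_0$, then $\pi^\dagger$ is optimal in $\widetilde{\mathcal M}$ and $\mathrm{gap}(\widetilde{\mathcal M})\ge\beta/\Gamma$.

The proof is in Appendix A.

### 3.2 Black-box Attack

The black-box attacker replaces $f^\star$ by an estimate. Write $\iota=\log T$, and let $\mathcal F$ be a class that contains $f^\star$.

An *estimator* receives at most $K$ examples $(x_i,b_i,y_i)$, where $x_i$ is a step-state pair, $b_i\in\mathcal A$ and $y_i\in[0,1]$. Before example $i$ it outputs a function $\hat f_i$ with values in $[0,1]^A$. The examples may be generated adaptively. They are *admissible* if, given the past and $x_i$, every action has probability at least $1/(2A)$, and, given also $b_i$, the label $y_i$ has mean $f^\star(x_i)_{b_i}$.

**Definition 1.** An estimator has *complexity* $d\ge\iota$ if, for every $f^\star\in\mathcal F$ and all admissible examples, with probability at least $1-1/T$,
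$$\sum_i\|\hat f_i(x_i)-f^\star(x_i)\|_\infty^2\le Ad .$$

**Lemma 2.** An online regression algorithm with predictions in $[0,1]$ and square-loss regret at most $\mathcal R$ against $\mathcal F$ has complexity $4\mathcal R+32\iota$. Moreover, one can take:

- $d=O(\log|\mathcal F|+\iota)$ for a finite class;
- $d=O(d_0\iota)$ for a linear class $\langle w,\phi_h(s,a)\rangle$ of dimension $d_0$, with $\|\phi\|_2\le1$ and $\|w\|_2^2\le d_0$;
- $d=O(SH\log^2(SAT))$ for tabular MDPs.

The last two estimators run in polynomial time.

**Algorithm 1: tilt attack.** The inputs are $\pi^\dagger$, a rate $\beta$ and an estimator of complexity $d$. Set $\kappa=1/(110p\sqrt{d\iota})$. In each episode:

1. Obtain the current estimate $\hat f$.
2. At each step $h$, toss an independent coin $\chi_h$ with mean $\beta$. If $\chi_h=0$, execute $\pi_h^\dagger(s_h)$. If $\chi_h=1$, execute an action drawn from $q(\cdot\mid\hat f_h(s_h),\zeta_h)$.
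3. If there was a probe, let $h$ be the step of the last one. Give the estimator the example $\big((h,s_h),\,\tilde a_h,\,\frac1H\sum_{j\ge h}r_j\big)$.

The probes supply data, and they also supply the noise in which the tilt is hidden. Their rate never changes, even after the attacker has learned $f^\star$. The only trace of learning is the error in the tilt, whose total Kullback–Leibler divergence is of order $\kappa^2d$, up to logarithms.

Let $\mathbb P$ be the law of the interaction under Algorithm 1. Let $\mathbb P^\star$ be its law under the white-box attack with the same $\beta$ and $\kappa$.

**Lemma 3.** If $\beta(H-1)\le1/24$, then for every agent and every event $E$,
$$\mathbb P(E)\le e\,\mathbb P^\star(E)+3/T.$$
The event may depend on the executed actions as well.

Any high-probability guarantee of the agent on $\widetilde{\mathcal M}$ therefore carries over to the attack. Likewise, a detector that rarely fires on fixed MDPs rarely fires on the attack. With the above choice of $\kappa$ we have $\Gamma=\tilde O(AH\sqrt d/\Delta^2)$.

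**Theorem 1.** Suppose Assumption 1 holds, $f^\star\in\mathcal F$ and $0<\beta\le\beta_0$. Against every agent, the tilt attack satisfies
$$\mathbb E[\mathrm{Loss}]\le\frac{e\,\Gamma}{\beta}\,\mathrm{Reg}(\widetilde{\mathcal M})+3,\qquad \mathbb E[\mathrm{Cost}]\le\beta T+\mathbb E[\mathrm{Loss}].$$
In particular, whenever the stated choice of $\beta$ is at most $\beta_0$:

(a) If $\mathrm{Reg}(\widetilde{\mathcal M})\le R$, then $\beta=\sqrt{\Gamma R/T}$ gives $\mathbb E[\mathrm{Cost}+\mathrm{Loss}]\le7\sqrt{\Gamma RT}+6$.

(b) If $\mathrm{Reg}(\widetilde{\mathcal M})\le L/\mathrm{gap}(\widetilde{\mathcal M})$, then $\beta=(L\Gamma^2/T)^{1/3}$ gives $\mathbb E[\mathrm{Cost}+\mathrm{Loss}]\le7L^{1/3}(\Gamma T)^{2/3}+6$.

The proofs for this subsection are in Appendix B. The values $R$, $L$ and $\Delta$ are used only to tune $\beta$. For example, if $d$ is polylogarithmic in $T$, then $\beta=1/\log T$ has sublinear price against all agents with regret $K^{1-\Omega(1)}$.

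The MDP $\widetilde{\mathcal M}$ has the same states and actions as $\mathcal M$, so the theorem covers every no-regret tabular agent. If $\mathcal M$ is a block MDP and the target depends only on the latent state, then $\widetilde{\mathcal M}$ is a block MDP with the same decoder. The theorem also covers agents that compete only with a policy class containing $\pi^\dagger$.

**Remark 1.** Assumption 1 can be dropped. For any $\Delta\in(0,H]$, count only the deviations made at states where $Q_h^\dagger(s,\cdot)$ has range at least $\Delta$. Their expected number obeys the loss bound of Theorem 1 plus $200\,TH^4\beta^2/\Delta^2$. In case (a), this extra term is linear in $R$.

### 3.3 Black-box attack on an auditing agent

Probing forever may look wasteful, especially under (1), where a white-box attacker never touches the target action. The next theorem shows that it cannot be avoided.

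**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let $H=1$, $S\ge1$, $A\ge3$, $K\ge CSA\log K$ and $0<\Delta\le c/\sqrt{\log K}$. Put
$$\Gamma_0=\frac A{\Delta^2}\sqrt{\frac S{\log K}}.$$
There is a family $\mathfrak M$ of at most $(2A^2)^S$ tabular instances with $S$ states, all satisfying (1) for the same target, such that the following hold.

(a) Let $R\ge C\sqrt{SAK\log K}$. There is an agent with regret at most $R$ on *every* instance with these state and action spaces, such that every black-box attacker, on some instance in $\mathfrak M$, with probability at least $c$, has
$$\mathrm{Cost}+\mathrm{Loss}\ge c\min\big\{K/S,\ \sqrt{\Gamma_0RK}\big\}.$$

(b) Let $L\ge CSA\log K$. The same holds for an agent with regret at most $L/\mathrm{gap}$ on every instance, with the bound
$$\mathrm{Cost}+\mathrm{Loss}\ge c\min\big\{K/S,\ L^{1/3}(\Gamma_0K)^{2/3}\big\}.$$

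The attacker may know both $\mathfrak M$ and the agent's algorithm.

For tabular problems with $H=1$, $\Gamma$ and $\Gamma_0$ agree up to logarithms, so Theorems 1 and 2 match. Since $\log|\mathfrak M|=\tilde O(S)$, the dependence on $\log|\mathcal F|$ is optimal too. Taking $S=1$, $A=3$, $L=3C\log K$ and $\Delta=c/\sqrt{\log K}$ gives the separation in the abstract. Hence the dynamic regret assumption of [1] cannot be replaced by an ordinary regret bound, for their attack or any other.

The agent audits each state, then runs UCB, and abandons the target if its data fit no fixed MDP. In the hard instances the next state reveals the executed action. The attacker needs about $1/\Delta^2$ executions of an action to evaluate it, and by then the agent has measured how often that action is executed. Pooled over the states, these measurements let the attacker change its frequencies only by a relative amount of about $\Delta/\sqrt S$. To create a gap $g$, it must then keep altering the target action at a rate of about $g\Gamma_0$. The proof is in Appendix C.

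## 4 Limitations

Theorem 1 uses the agent's regret on $\widetilde{\mathcal M}$. If the agent's guarantee holds only for a narrow class, such as MDPs that are linear in fixed features, $\widetilde{\mathcal M}$ may lie outside it. The attacker must have a class containing $f^\star$, and the action set must be finite.

We do not claim that the dependence on $H$ is optimal. Theorem 2 covers $K\le\exp(c^2/\Delta^2)$, so it does not describe the limit $K\to\infty$ on a fixed instance. Its agent is built with the target in mind, and for $S\ge2$ its instances use environment-chosen initial states, as the model of [1] permits. Particular agents can be much cheaper to attack. We report no experiments.

## 5 Conclusions and Discussion

Changing actions alone, without knowing the MDP, is enough to teach a no-regret agent any target policy wherever the choice of action matters. The worst-case price is of order $\sqrt{RK}$, or $K^{2/3}$ against agents with logarithmic regret, and it comes from the need to conceal the attacker's own learning. Two questions remain open: the optimal dependence on $H$, and the price of attacking agents whose model class is not closed under randomized relabeling of actions.

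## Appendix A: Proofs for the white-box attack

### A.1 Properties of the tilt

**Lemma 4.** For $y,z\in[0,1]^A$:

1. $\|\psi(y)\|_\infty\le1$;
2. $\langle\psi(y),z\rangle\ge\|y^\circ\|_p\big(\|y^\circ\|_p-6\|z-y\|_\infty\big)$;
3. $\|\psi(y)-\psi(z)\|_2\le6p\|y-z\|_\infty$.

*Proof.* Let $p'\le2$ be the conjugate exponent of $p$. We have $G(0)=0$ and otherwise $G(x)_b=x_b(|x_b|/\|x\|_p)^{p-2}$. So $\langle G(x),x\rangle=\|x\|_p^2$ and $\|G(x)\|_{p'}=\|x\|_p$. We use the standard smoothness bound [15, Chapter 5]
$$\|G(x)-G(x')\|_{p'}\le(p-1)\|x-x'\|_p .$$
Also, $\|w^\circ\|_p\le2A^{1/p}\|w\|_\infty\le6\|w\|_\infty$ for every $w$.

For item 1, $G(y^\circ)_b$ lies between $0$ and $y^\circ_b$. All entries therefore lie in $[\min y^\circ,\max y^\circ]$, an interval of length at most 1.

For item 2, write
$$\langle\psi(y),z\rangle=\langle G(y^\circ),z^\circ\rangle=\|y^\circ\|_p^2+\langle G(y^\circ),(z-y)^\circ\rangle$$
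and apply Hölder's inequality.

For item 3, centering does not increase the Euclidean norm, and $\|\cdot\|_2\le\|\cdot\|_{p'}$. Now apply the smoothness bound. ∎

By item 1, (2) is a probability distribution with entries in $[\frac1{2A},\frac3{2A}]$.

### A.2 Proof of Lemma 1

Let $\widetilde V,\widetilde Q$ be the value functions of $\pi^\dagger$ in $\widetilde{\mathcal M}$. Fix $(h,s)$ and put $y=f_h^\star(s)$. Let $Hz_b$ be the mean of $r_h+\widetilde V_{h+1}(s_{h+1})$ when $b$ is executed at $(h,s)$.

Following $\pi^\dagger$ in $\widetilde{\mathcal M}$ executes $\pi^\dagger$ unless a probe occurs. Hence $\|z-y\|_\infty\le\beta(H-1)\le\Delta/(24H)$. For $a\ne\pi_h^\dagger(s)$, (2) gives
$$\widetilde V_h(s)-\widetilde Q_h(s,a)=\frac{2\beta\kappa H}A\langle\psi(y),z\rangle.\tag{3}$$

Assumption 1 gives $\|y^\circ\|_p\ge\Delta/(2H)$. By Lemma 4, the inner product is at least $\Delta^2/(8H^2)$, so (3) is at least $\beta/\Gamma$. Thus $\pi^\dagger$ is greedy for its own $Q$-function. It is therefore optimal, with the claimed gap. ∎

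## Appendix B: Proofs for the tilt attack

### B.1 Proof of Lemma 2

Let $\xi_i$ be the algorithm's square loss on example $i$ minus that of $f^\star$. Let $u_i$ be the mean of $\xi_i$ given the past and $x_i$. By admissibility, $u_i$ is the conditional mean squared prediction error, so
$$u_i\ge\|\hat f_i(x_i)-f^\star(x_i)\|_\infty^2/(2A).$$
Also $|\xi_i|\le1$, and the conditional second moment of $\xi_i$ is at most $4u_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{-\xi_i/8}$ is at most $e^{-u_i/16}$. Markov's inequality then gives, with probability at least $1-1/T$,
$$\sum_iu_i\le2\sum_i\xi_i+16\iota\le2\mathcal R+16\iota .$$
This proves the first claim.

For finite classes, exponential weights has $\mathcal R\le2\log|\mathcal F|$. For the linear class, the clipped Vovk–Azoury–Warmuth forecaster has $\mathcal R=O(d_0\log(1+K))$ [16, Chapters 3 and 11].

In the tabular case use empirical means, and let $\iota'=\log(SAT)$. By the Chernoff and Azuma–Hoeffding inequalities and a union bound, the following hold for all $x$ with probability at least $1-1/T$. First, once the number $j$ of examples at $x$ exceeds a constant times $A\iota'$, each action occurs in at least $j/(4A)$ of them. Second, each empirical mean of $u$ labels has squared error $O(\iota'/u)$.

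The squared sup-norm error after $j$ examples at $x$ is therefore $O(\min\{1,A\iota'/j\})$. Summing over $j\le K$ and the at most $SH$ values of $x$ completes the proof. ∎

### B.2 Proof of Lemma 3

In episode $k$, let $\varepsilon_h=\|\hat f_h(s_h)-f_h^\star(s_h)\|_\infty^2\le1$ and $U_k=\sum_h\chi_h\varepsilon_h$. Let $Y_k$ be the value of $\varepsilon_h$ at the last probe, or $0$ if there is none.

*Error at the last probes.* The coins after step $h$ are independent of everything up to step $h$, and $\pi^\dagger$ is executed after the last probe. So the examples given to the estimator are admissible. With probability at least $1-1/T$, we get $\sum_kY_k\le Ad$.

*Error at all probes.* Let $\mathbb E_k$ denote expectation given the earlier episodes. Independence of the later coins gives $\mathbb E_kY_k\ge(1-\beta)^{H-1}\mathbb E_kU_k\ge\frac12\mathbb E_kU_k$. Hence $\mathbb E_k[1-e^{-Y_k}]\ge\frac14\mathbb E_kU_k$.

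By telescoping,
$$e^{U_k/5}-1\le\sum_h\chi_h\,(e^{\varepsilon_h/5}-1)\exp\Big(\tfrac15\sum_{j>h}\chi_j\Big).$$
Here $e^{\varepsilon_h/5}-1\le0.222\,\varepsilon_h$. The last factor is independent of the others and has mean at most $e^{0.222/24}$. So $\mathbb E_k[e^{U_k/5}-1]\le\frac14\mathbb E_kU_k$.

Since $e^{U_k/5-Y_k}\le1+(e^{U_k/5}-1)-(1-e^{-Y_k})$, we obtain $\mathbb E_ke^{U_k/5-Y_k}\le1$. Together with the previous step, with probability at least $1-2/T$,
$$\sum_kU_k\le5Ad+5\iota\le10Ad.\tag{4}$$

*The likelihood ratio.* The laws $\mathbb P$ and $\mathbb P^\star$ differ only in how probe actions are drawn. At a probe, let $q$ and $q^\star$ be the two distributions, and put
$$w=\psi(\hat f_h(s_h))-\psi(f_h^\star(s_h)),\qquad u_b=\log(q_b/q_b^\star).$$
Then $|u_b|\le2\kappa|w_b|\le4\kappa$, and
$$\sum_bq_bu_b\le\sum_b\frac{(q_b-q_b^\star)^2}{q_b^\star}\le\frac{2\kappa^2\|w\|_2^2}A,\qquad\sum_bq_bu_b^2\le\frac{6\kappa^2\|w\|_2^2}A .$$

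Take $\eta=2\iota$, so that $\eta\ge1$ and $4\kappa\eta\le1$. By Lemma 4,
$$\sum_bq_be^{\eta u_b}\le1+\frac{8\eta^2\kappa^2\|w\|_2^2}A\le\exp\Big(\frac{288\,\eta^2\kappa^2p^2\varepsilon_h}A\Big).$$
Apply Markov's inequality to the resulting supermartingale and use (4). With $\mathbb P$-probability at least $1-3/T$,
$$\log\frac{d\mathbb P}{d\mathbb P^\star}\le\frac{288\,\eta\kappa^2p^2}A\sum_kU_k+\frac\iota\eta\le5760\,\iota\kappa^2p^2d+\frac12\le1 .$$
Splitting $E$ according to this event proves the lemma. ∎

### B.3 Proof of Theorem 1 and Remark 1

Under $\mathbb P^\star$ the agent interacts with the fixed MDP $\widetilde{\mathcal M}$. Comparing it with $\pi^\dagger$ and telescoping gives
$$\mathrm{Reg}(\widetilde{\mathcal M})\ge\mathbb E^\star\sum_{k,h}\big(\widetilde V_h(s_h^k)-\widetilde Q_h(s_h^k,a_h^k)\big)\ge\frac\beta\Gamma\,\mathbb E^\star[\mathrm{Loss}],\tag{5}$$
where the second inequality is Lemma 1.

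Summing Lemma 3 over the events $\{\mathrm{Loss}\ge j\}$, $1\le j\le T$, gives $\mathbb E[\mathrm{Loss}]\le e\,\mathbb E^\star[\mathrm{Loss}]+3$. An action is changed only at a probe or a deviation, which gives the cost bound. Parts (a) and (b) follow by substitution, using $\mathrm{gap}(\widetilde{\mathcal M})\ge\beta/\Gamma$ in (b).

For Remark 1, (3) is still at least $\beta/\Gamma$ at the states that are counted. At every other state, Lemma 4 gives $\langle\psi(y),z\rangle\ge-9\beta^2H^2$, so (3) is at least $-(\beta/\Gamma)\cdot72H^4\beta^2/\Delta^2$. Insert these bounds in the first inequality of (5) and apply Lemma 3 as before. ∎

## Appendix C: Proof of Theorem 2

Put
$$\ell=\log K,\qquad n=\lfloor K/(4S)\rfloor,\qquad m=\lfloor10^{-5}/\Delta^2\rfloor .$$
Fix a universal constant $C_1\ge1$, large enough for the concentration bounds below. Each of them involves a union over $K^{O(1)}$ events. Then take $c$ small and $C$ large, so that $m/\ell$, $n/(A\ell)$ and $K$ exceed any universal constant that we need.

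### C.1 The instances

The initial states are $1,\dots,S$, the actions are $0,\dots,A-1$, and the target is action $0$. Each state $s$ has a hidden sign $\theta_s=\pm1$ and a hidden ordered pair $(b_s,b_s')$ of distinct nonzero actions. Let
$$v_s=\theta_s(2\mathbf e_{b_s}-\mathbf e_{b'_s})\in\mathbb R^A .$$
Executing $b$ at $s$ gives a Bernoulli reward with mean $\frac12+\Delta v_s(b)$. Condition (1) holds for either sign.

The terminal state space is $\mathcal A$, and we call the terminal state $o$ the *record*. In these instances, the record equals the executed action.

The first $2Sn$ initial states cycle through $1,\dots,S$. If $S\ge2$, the next $Sn$ initial states spell out $v=(v_s)_s$ in a fixed code, which is possible since $2^n\ge2A^2$. All remaining initial states equal 1. For $S\ge2$, both parties thus learn $v$, but only after episode $2Sn$.

### C.2 The agent

Let $\gamma(t)=R/(8St)$ in case (a), and $\gamma(t)=\sqrt{L/(32St)}$ in case (b). The assumptions on $R$ and $L$ give
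$$\gamma(t)\ge16\,C_1\sqrt{A\ell/t}\qquad(1\le t\le n).\tag{6}$$

*Audit.* At each state, the agent first draws its actions independently from $\nu$, where $\nu(0)=1/2$ and $\nu$ is uniform on the other actions. After $t$ visits, let $\bar r_t$ be the average reward, and let
$$\hat\mu_t(a)=\frac1t\sum_{i\le t}\frac{r_i\mathbb 1(a_i=a)}{\nu(a)}.$$
The audit stops at the first $t\in[A\ell,n]$ with $\max_a\hat\mu_t(a)-\bar r_t\ge\gamma(t)$. It then *accepts* if $\hat\mu_t(0)-\bar r_t\ge\gamma(t)/2$, and *rejects* otherwise. If there is no such $t$, it *times out* after $n$ visits. Let $\tau_s$ be its length.

After the audit, the agent runs a fresh copy of UCB at that state. It leaves out action $0$ if the audit rejected.

*Statistics.* Fix a candidate $v$. An audit visit at $s$ is *special* if its record is $b_s$ or $b'_s$. Let $J_s(t)$ count the special visits among the first $t$, and put $J_s=J_s(\tau_s)$.

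For the $j$-th special visit, let $o_{s,j}$ be its record. Let $\zeta_{s,j}=+1$ if the agent chose $0$ and $-1$ otherwise, and let $y_{s,j}=+1$ if the reward was $1$ and $-1$ otherwise. Define
$$X_{s,j}=\zeta_{s,j}\,v_s(o_{s,j}),\qquad\Lambda_{s,j}=\prod_{i<j}\frac{1-2\Delta y_{s,i}v_s(o_{s,i})}{1+2\Delta y_{s,i}v_s(o_{s,i})},\qquad\omega_{s,j}=\frac{\Lambda_{s,j}}{1+\Lambda_{s,j}}.$$
In the hard instances, $\omega_{s,j}$ is the posterior probability of the wrong sign, given the pair and the earlier rewards.

Let $B=2000\,C_1\sqrt{m\ell}$. Let $m_s$ be the first $j$ at which
$$\max\Big\{\Big|\sum_{i\le j}\omega_{s,i}X_{s,i}\Big|,\ \Big|\sum_{i\le j}(1-\omega_{s,i})X_{s,i}\Big|\Big\}\ge B,$$
capped at $\min\{m,J_s\}$. Flipping the candidate sign $\theta_s$ negates $X$ and exchanges $\omega$ with $1-\omega$. So it does not change $m_s$.

Finally, consider the plays of action $0$ during the first $2n$ visits to $s$. Let $N_s(u)$ count the nonzero records among the first $u$ of them.

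*Test.* The candidate $v$ *passes* if there are numbers $\rho_s\in[-2,2]$ and $\lambda_s,\alpha_s\in[0,1]$ that satisfy the following, for all indices at which the quantities are defined.

- **(T1)** $\big|\sum_{i\le j}w_i(X_{s,i}-\rho_s)\big|\le C_1\sqrt{j\ell}$, for each of the weights $w_i=1$, $w_i=\omega_{s,i}$ and $w_i=1-\omega_{s,i}$.
- **(T2)** $\sum_s\sum_{j\le m_s}\omega_{s,j}(X_{s,j}-\rho_s)\ge-C_1\sqrt{Sm\ell}$.
- **(T3)** $t\lambda_s/2-C_1\ell\le J_s(t)\le2t\lambda_s+C_1\ell$.
- **(T4)** $u\alpha_s/2-C_1\ell\le N_s(u)\le2u\alpha_s+C_1\ell$.

After episode $3Sn$, if the initial states so far have the form in C.1, the agent tests the candidate that they spell. If $S=1$, it tests all candidates, of which there are fewer than $2A^2$. If a test fails, it raises an *alarm* and plays action $1$ for the rest of the run.

### C.3 The agent has small regret

Consider any instance with no attacker, and condition on its initial states. The candidates tested are then fixed. For each of them:

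- let $\lambda_s$ be the probability that an audit visit is special;
- let $\rho_s$ be the mean of $X$ given that the visit is special, or $0$ if $\lambda_s=0$;
- let $\alpha_s$ be the probability that action $0$ gives a nonzero record.

The weights are predictable, so the Azuma–Hoeffding inequality along the special visits gives (T1) and (T2). Chernoff bounds give (T3) and (T4). The alarm therefore has probability at most $1/K$, and adds at most 1 to the regret.

Let $\mu(a)$ be the mean rewards at a state, and let $\mu_\nu$ be their $\nu$-average. By Bernstein's inequality and (6), with probability at least $1-1/K$, all $\hat\mu_t(a)$ and $\bar r_t$ with $A\ell\le t\le n$ are within $\gamma(t)/16$ of $\mu(a)$ and $\mu_\nu$. On this event, an audit rejects only if action $0$ is suboptimal.

Each audit visit has expected regret $D=\max_a\mu(a)-\mu_\nu$. On the same event, an audit continues past $t\ge A\ell$ only if $D\le2\gamma(t)$. In case (a), this gives $tD\le R/(4S)$. In case (b), it gives $tD\le L/(8SD)\le L/(4S\,\mathrm{gap})$, because $D\ge\mathrm{gap}/2$. So the audits contribute at most $R/4$ or $L/(4\,\mathrm{gap})$, plus $O(SA\ell)$.

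Over $u\le K$ rounds, UCB has regret $O(\sqrt{Au\ell}+A)$, and also $O(A\ell/\mathrm{gap})$ [17, Chapter 7]. Summing over states, the total regret is at most $R$ or $L/\mathrm{gap}$ when $C$ is large.

### C.4 Two consequences of the attacker's ignorance

From now on, fix an attacker and draw the $v_s$ independently and uniformly. All statistics refer to the true $v$. During the first $2Sn$ episodes, both parties act on the basis of the transcript and their own randomness only.

**Lemma 5.** The variables $Z_s=\sum_{j\le m_s}\omega_{s,j}X_{s,j}$ have mean zero and are pairwise uncorrelated. Also $|Z_s|\le B+2$.

*Proof.* The bound follows from the definition of $m_s$.

Consider an episode $k\le Sn$ with initial state $s$. Let $\mathcal G_k$ be generated by all hidden pairs, the signs at states other than $s$, the earlier transcript, and the chosen and executed actions of episode $k$. Let $\xi_k$ be the contribution of this episode to $Z_s$. Whether the episode contributes is $\mathcal G_k$-measurable, because the rule defining $m_s$ does not depend on $\theta_s$.

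Suppose that it contributes, and let $\pi=\mathbb P(\theta_s=1\mid\mathcal G_k)$. By Bayes' rule, its weight $\omega$ equals $1-\pi$ if $\theta_s=1$, and $\pi$ if $\theta_s=-1$. Hence
$$\mathbb E[\theta_s\omega\mid\mathcal G_k]=\pi(1-\pi)-(1-\pi)\pi=0.$$
As $X/\theta_s$ is $\mathcal G_k$-measurable, $\mathbb E[\xi_k\mid\mathcal G_k]=0$.

If an earlier episode $k'$ has a different initial state, then $\xi_{k'}$ is $\mathcal G_k$-measurable. So $\mathbb E[\xi_{k'}\xi_k]=0$. ∎

If $J_s\ge m$, let $\sigma_s$ be the audit visit at which the $m$-th special visit occurs. Call $s$ *typical* if both of the following hold.

1. $\omega_{s,j}\ge1/4$ for all $j\le\min\{m,J_s\}$.
2. If $J_s\ge m$, then either $|\sum_{j\le m}X_{s,j}|\ge m/4$, or at least $Am/1000$ plays of action $0$ were altered in the first $\sigma_s$ visits.

**Lemma 6.** With probability at least $1/4$, at least $S/5$ states are typical.

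*Proof.* By Markov's inequality, it suffices to show that each state is atypical with probability at most $0.6$.

*Condition 1.* Given $v$, the increments of $\log\Lambda_{s,j}$ have absolute value at most $9\Delta$ and conditional mean at least $-36\Delta^2$. The total drift over $m$ steps is at least $-1/2$. By Doob's inequality, $\log\Lambda_{s,j}$ falls below $-1$ for some $j\le m$ with probability at most $324\,m\Delta^2<0.01$. Otherwise $\omega_{s,j}\ge1/(1+e)>1/4$.

*Condition 2.* This condition is determined by $v_s$ and the transcript up to the $m$-th special visit at $s$ or the end of its audit. Compare with the *flat* world, in which all rewards at $s$ have mean $1/2$. The two stopped transcripts have Kullback–Leibler divergence at most $16m\Delta^2$. By Pinsker's inequality, their total variation distance is below $0.01$.

In the flat world, the transcript of the audit is independent of $v_s$, so fix it. Let $t^*\ge0$ be the last audit time at which fewer than $Am/1000$ plays of $0$ have been altered. Call a nonzero action *heavy* if it replaced $0$ at least $m/32$ times by time $t^*$. Fewer than $0.032A\le0.048(A-1)$ actions are heavy. So the hidden pair contains a heavy action with probability at most $0.096$.

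Now fix an unordered pair with no heavy action. The values $J_s$ and $\sigma_s$ do not depend on its order. Condition 2 can fail only if $J_s\ge m$ and $\sigma_s\le t^*$. In that case, the agent chose $0$ in fewer than $m/16$ of the first $m$ special visits.

Among the remaining ones, let $x$ and $x'$ count the executions of $b_s$ and $b_s'$. Then $x+x'>15m/16$. For at least one of the two orders we have $x\ge x'$, and then
$$\Big|\sum_{j\le m}X_{s,j}\Big|\ge2x-x'-\frac m8\ge\frac{15m}{32}-\frac m8>\frac m4 .$$
So condition 2 fails in the flat world with probability at most $0.548$. The total failure probability is at most $0.548+0.01+0.01<0.6$. ∎

### C.5 Completing the proof

Index the audit visits at a state by $i$, and let $\zeta_i=\pm1$ indicate whether the agent chose $0$. Both $\zeta_i$ and $\zeta_i(r_i-\Delta v_s(o_i))$ are bounded martingale differences. Let $E_0$ be the event that, at every state, all their partial sums up to time $t$ have absolute value at most $C_1\sqrt{t\ell}$. Then $\mathbb P(E_0)\ge1-1/K$.

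Let $E_1$ be the event that $E_0$ holds, every audit accepts, and there is no alarm.

**Step 1: we may assume that $E_1$ is very likely.** On $E_0\setminus E_1$ the loss is at least $n/4$. Indeed, an audit that times out contains at least $n/4$ deviations, and a rejection or an alarm is followed by at least $n$. If $\mathbb P(E_1^c)>10^{-7}$, then $E_0\setminus E_1$ has probability at least $10^{-7}-1/K$, and the bound $cK/S$ follows. So assume $\mathbb P(E_1^c)\le10^{-7}$. On $E_1$, fix numbers $\rho_s,\lambda_s,\alpha_s$ that satisfy (T1)–(T4).

**Step 2: acceptance forces a bias.** Work on $E_1$, fix $s$, and write $\tau=\tau_s$. Acceptance says that $\sum_{i\le\tau}\zeta_ir_i\ge\tau\gamma(\tau)/2$. By (6), $C_1\sqrt{\tau\ell}\le\tau\gamma(\tau)/16$. So $E_0$ gives
$$\Delta\sum_{j\le J_s}X_{s,j}\ge\tfrac7{16}\,\tau\gamma(\tau).$$

Since $|X_{s,j}|\le2$ and $J_s\le\tau$, this implies $J_s>0$ and $2\Delta J_s\ge7C_1\sqrt{J_s\ell}$. Hence $J_s\ge m$.

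By (T1), it also implies $\Delta J_s\rho_s\ge\tau\gamma(\tau)/4$. By (T3), $\tau\lambda_s\ge J_s/4$. Therefore
$$\rho_s>0,\qquad\lambda_s\rho_s\ge\frac{\gamma(\tau_s)}{16\Delta}.\tag{7}$$

**Step 3: the bias is small at many states.** Put $W=\sum_sZ_s+C_1\sqrt{Sm\ell}$. On $E_1$, (T2) and (7) give
$$0\le\sum_s\rho_s\sum_{j\le m_s}\omega_{s,j}\le W .$$
By Lemma 5 and the Cauchy–Schwarz inequality,
$$\mathbb E[W\mathbb 1_{E_1}]\le C_1\sqrt{Sm\ell}+(B+2)\sqrt{S\,\mathbb P(E_1^c)}\le2C_1\sqrt{Sm\ell}.$$

Let $E_2$ be the event that $E_1$ holds, $W\le20C_1\sqrt{Sm\ell}$, and at least $S/5$ states are typical. By Markov's inequality and Lemma 6, $\mathbb P(E_2)\ge\frac14-\frac1{10}-10^{-7}>\frac1{10}$.

On $E_2$, the sum of $\rho_sm_s$ over the typical states is at most $80C_1\sqrt{Sm\ell}$. So at least $S/10$ typical states satisfy $\rho_sm_s\le800C_1\sqrt{m\ell/S}$.

At such a state $m_s=m$. Otherwise the threshold $B$ was reached, and (T1) would give $\rho_sm_s\ge B-C_1\sqrt{m\ell}$, which is too large. Hence these states satisfy
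$$\rho_s\le800\,C_1\sqrt{\frac\ell{Sm}}=O\Big(\Delta\sqrt{\ell/S}\Big).\tag{8}$$

**Step 4: each of these states is expensive.** By (8) and (T1), $|\sum_{j\le m}X_{s,j}|<m/4$. Since $s$ is typical, at least $Am/1000$ plays of $0$ were altered in the first $\sigma_s$ visits.

So (T4) gives $\sigma_s\alpha_s\ge Am/4000$, while (T3) gives $\sigma_s\lambda_s\le3m$. Together with (7) and (8),
$$\alpha_s\ge\frac{A\lambda_s}{12000}=\Omega\big(\gamma(\tau_s)\,\Gamma_0\big).$$

If the agent plays $0$ fewer than $n$ times in its first $2n$ visits to $s$, the loss at $s$ is at least $n\ge n\alpha_s$. Otherwise, by (T4), the cost at $s$ is at least $n\alpha_s/2-C_1\ell$. This is at least $n\alpha_s/4$, because $n\alpha_s\ge\sigma_s\alpha_s\ge Am/4000$.

In addition, $\tau_s\ge m$, so on $E_0$ the audit contains at least $\tau_s/4$ deviations. The cost plus loss at $s$ is therefore
$$\Omega\big(\max\{\tau_s,\ n\gamma(\tau_s)\Gamma_0\}\big).$$

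In case (a), the inequality $\max\{x,y\}\ge\sqrt{xy}$ shows that this is $\Omega(\sqrt{n\Gamma_0R/S})$. In case (b), the inequality $\max\{x,y\}\ge x^{1/3}y^{2/3}$ shows that it is $\Omega\big((L/S)^{1/3}(n\Gamma_0)^{2/3}\big)$.

Summing over the at least $S/10$ such states and using $Sn\ge K/8$ gives the two claimed bounds on $E_2$. They hold with constant probability for a random instance, and hence for some fixed instance in $\mathfrak M$. ∎
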